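\documentclass[twoside,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\def\cD{\mathcal{D}}
\def\cH{\mathcal{H}}
\def\cP{\mathcal{P}}
\def\cQ{\mathcal{Q}}
\def\cT{\mathcal{T}}
\def\bbR{\mathbb{R}}
\def\bbI{\mathbb{I}}
\def\eps{\varepsilon}
\def\dd{{\rm d}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Id}{Id}

\begin{document}

\title{Which Intrinsic Dimension? \\ Goodness-of-Fit Testing over an Arbitrary Base Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arias-Castro, Pelletier and Saligrama \cite{APS} measure the intrinsic dimension of a goodness-of-fit problem by the box dimension of the support. We ask which dimension actually sets the minimax rate when densities of H\"older smoothness $s$ are taken with respect to an arbitrary probability measure $\nu$ on $[0,1]^d$ and compared in $L^2(\nu)$. When $\nu$ is known, we find the rate for every $\nu$, every $s>0$ and every sample size $m$, up to constants that do not depend on $\nu$. Its square is $\min_K \{V_K + \sqrt K/m\}$, where $V_K$ is the $K$-point quantization error of $\nu$ of order $2s$. The relevant dimension is therefore the quantization dimension $D$ of order $2s$, which can vary with the smoothness, and the corresponding rate is $m^{-2s/(4s+D)}$. When $\nu$ is unknown, we find the two-sample minimax rate over measures of quantization dimension at most $D$. It remains $m^{-2s/(4s+D)}$ if and only if the \emph{ambient} dimension satisfies $d \le 4s$. Past that point its exponent decreases strictly with $d$, however small $D$ is.
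\end{abstract}

\section{Introduction}

We study goodness-of-fit testing for distributions that have smooth densities with respect to a common base measure $\nu$ on $[0,1]^d$. In the one-sample problem, $\nu$ is given and one asks whether $m$ observations were drawn from it. In the two-sample problem, one asks whether samples from $F = f\nu$ and $G = g\nu$ have the same law, and $\nu$ need not be known. When $\nu$ is the Lebesgue measure and the densities are H\"older of order $s$, the smallest detectable $L^2$ distance is of order $m^{-2s/(4s+d)}$ in both problems. This is due to Ingster \cite{Ing87} for one sample on the line, and to Arias-Castro, Pelletier and Saligrama \cite{APS} in general.

The latter authors go on to argue that $d$ can be replaced by $d_0$ when $\nu$ is uniform on a set of box dimension $d_0$, whether or not that set is known. The box dimension suits their chi-squared test, since it counts the occupied bins. But a measure has many dimensions, and they can disagree once its mass is spread unevenly. Which of them determines the difficulty of testing? And is the answer the same when $\nu$ is unknown? We answer both questions, with upper and lower bounds that match up to constants.

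\subsection{The literature}

Three lines of work bear on these questions.

\subsubsection{Tests for smooth densities}
For the Lebesgue measure, Kim, Balakrishnan and Wasserman \cite{KBW} show that the rate of \cite{APS} is attained by permutation tests. Cheng and Xie \cite{CX} analyze kernel tests on a smooth submanifold for $s \le 2$. The closest results to ours in spirit are the local rates of Balakrishnan and Wasserman \cite{BW} and of Chhor and Carpentier \cite{CC}, which depend on the null density and rely on bins of varying size. There, smoothness and distance are still defined through the Lebesgue measure, so singular distributions are excluded.

General base measures do appear in work on regularized kernel tests \cite{HBM,HSL,LY}. Hagrass, Sriperumbudur and Li \cite{HSL} describe the alternatives through the integral operator of a bounded kernel, and state rates in terms of the decay of its eigenvalues. Li and Yuan \cite{LY} take the base measure to be known or available for sampling, and assume a pointwise bound on the regularized kernel. These are spectral assumptions. We keep the H\"older class of \cite{APS} and look for the rate in the geometry of $\nu$.

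\subsubsection{Tests for discrete distributions}
On a large finite alphabet, comparing two unknown distributions is harder than comparing one with a known distribution \cite{Batu,CDVV,DK}. The reason is that symbols of probability about $1/m$ produce collisions which mask those of the rarer symbols. We borrow this device for our two-sample lower bound.

\subsubsection{Quantization}
The error in approximating a measure by $K$ points, and the dimension defined by its decay, are the subject of the book of Graf and Luschgy \cite{GL}. Kesseb\"ohmer, Niemann and Zhu \cite{KNZ} identify the upper quantization dimension with a R\'enyi dimension. Kesseb\"ohmer and Niemann \cite{KN} bound the widths of Sobolev balls with respect to $\nu$ in similar terms, using adaptive partitions that go back to Birman and Solomyak \cite{BS}. We are not aware of an earlier link between these quantities and minimax testing.

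\subsection{The size of a bin}
Here is why quantization should be expected to enter. An $s$-smooth bump on a bin $Q$ of width $r$ has height at most of order $r^s$, so it contributes at most about $r^{2s}\nu(Q)$ to the squared distance. Each bin adds one degree of freedom to a chi-squared statistic, whatever its width. One should therefore equalize $r^{2s}\nu(Q)$ across bins, rather than the width or the mass, and this is roughly what an optimal quantizer of order $2s$ does. If $\nu$ is unknown, the bins have to be inferred from the data. When $d > 4s$, most of them may contain no observation.

\subsection{Our contribution}
\begin{itemize}
\item {\em The rate for every known base measure.} We characterize the minimax rate in terms of quantization errors, with no assumption on $\nu$ (Theorems~\ref{thm:lower1} and~\ref{thm:upper1}).
\item {\em The rate for an unknown base measure.} We determine the two-sample rate over measures of quantization dimension at most $D$, for all $s>0$ and $0<D\le d$ (Theorems~\ref{thm:lower2} and~\ref{thm:upper2}). Not knowing $\nu$ costs a power of $m$ exactly when $d > 4s$.
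\item {\em Box dimension and regular bins.} We give measures whose dimension for testing changes with $s$. We also show that the chi-squared test of \cite{APS} can miss the rate $m^{-2s/(4s+d_0)}$ when $s>1$, even for a uniform measure (Section~\ref{sec:dim}).
\item {\em Adaptation.} A single test, valid whenever $F = G$, adapts to $D$ at the cost of a factor $(\log m)^{1/4}$ (Section~\ref{sec:adapt}).
\end{itemize}

\subsection{Notation}
Distances in $\bbR^d$ are taken in the supremum norm $|\cdot|$, and $B(x,r)$ is the closed ball. We write $\|\cdot\|_\nu$ and $\langle\cdot,\cdot\rangle_\nu$ for the norm and inner product of $L^2(\nu)$, and $\|\cdot\|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix.

Let $p$ be the largest integer strictly below $s$. The class $\cH_s^d(L)$ consists of the functions on $[0,1]^d$ whose partial derivatives of order at most $p$ are bounded by $L$, and whose derivatives of order $p$ are $(s-p)$-H\"older with constant $L$. We fix $L>1$ and let $\cH(\nu)$ be the set of $f \in \cH_s^d(L)$ that are probability densities with respect to $\nu$. The quantization error of order $2s$ is
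\[
V_K(\nu) = \min\Big\{ \int \dist(x,A)^{2s}\, \nu(\dd x) : A \subset [0,1]^d,\ 1 \le \# A \le K \Big\}.
\]

\section{The one-sample problem with a known base measure}

Let $\nu$ be any Borel probability measure on $[0,1]^d$. We observe $X_1,\dots,X_m$ IID from $f\nu$, with $f \in \cH(\nu)$, and test $f \equiv 1$ against $\|f-1\|_\nu \ge \eps$.

\subsection{Risk and minimax lower bound}
The risk of a possibly randomized test $\phi$ is
\[
R^{(m)}_\eps(\phi;\nu) = \E_1[\phi] + \sup\big\{ \E_f[1-\phi] : f \in \cH(\nu),\ \|f-1\|_\nu \ge \eps \big\}.
\]
Define $\rho_m(\nu)$ by
\begin{equation}\label{rho}
\rho_m(\nu)^2 = \min_{K \ge 1} \Big\{ V_K(\nu) + \frac{\sqrt K}{m} \Big\}.
\end{equation}

\begin{thm}\label{thm:lower1}
There is $c>0$, depending only on $(s,d,L)$, such that the following holds for all $\nu$ and $m$. If $\eps \le c\,\rho_m(\nu)$ and the alternative is not empty, then $R^{(m)}_\eps(\phi;\nu) \ge 1/2$ for every test $\phi$.
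\end{thm}

The last proviso rules out trivial cases such as a point mass, for which every density equals $1$.

\subsection{The chi-squared test on Voronoi cells}
Let $K$ attain the minimum in \eqref{rho}, let $A$ attain $V_K(\nu)$, and partition the cube into the Voronoi cells of $A$. Let $\cP \subset L^2(\nu)$ be the space of functions that are polynomials of degree at most $p$ on each cell. Choose an orthonormal basis $1, e_1, \dots, e_k$ of $\cP$ and put $e = (e_1,\dots,e_k)$. With $W_l = e(X_l)$, the test statistic is
\begin{equation}\label{T}
T = \frac1{m(m-1)} \sum_{l \ne l'} W_l^\top W_{l'} .
\end{equation}
For $s \le 1$ this is, up to scaling, Pearson's statistic on the Voronoi cells without its diagonal terms.

\begin{thm}\label{thm:upper1}
There are $c_1, c_2$, depending only on $(s,d,L)$, such that for all $\nu$, $m \ge 2$ and $a \ge 1$, the test $\phi = \bbI\{T > a\sqrt K/m\}$ satisfies
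\[
R^{(m)}_\eps(\phi;\nu) \le c_1/a, \quad \text{if } \eps \ge c_2 \sqrt a\, \rho_m(\nu).
\]
\end{thm}

Hence $\rho_m(\nu)$ is the minimax rate. If $V_K(\nu) \asymp K^{-2s/D}$, then $D$ is the quantization dimension of $\nu$ of order $2s$, and $\rho_m(\nu) \asymp m^{-2s/(4s+D)}$.

\begin{rem}[Two samples]\label{rem:two}
As long as $\nu$ is known, the rate for two samples of size $m$ is also $\rho_m(\nu)$. The lower bound carries over because a second sample from $\nu$ can be simulated \cite[Lemma 1]{APS}. For the upper bound, the same proof applies to $W_l = e(X_l) - e(Y_l)$.
\end{rem}

\section{The two-sample problem with an unknown base measure}

We now observe independent samples of equal size from $F = f\nu$ and $G = g\nu$, with $f,g \in \cH(\nu)$. About $\nu$ we only know that, for given $D \in (0,d]$ and $L_0>0$, it belongs to
\[
\cQ_D(L_0) = \big\{ \nu : V_K(\nu) \le L_0 K^{-2s/D} \text{ for all } K \ge 1 \big\}.
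\]

\subsection{Risk and minimax lower bound}
For samples of size $m$, the risk of $\phi$ is
\[
R^{(m,m)}_\eps(\phi; D) = \sup_{\nu,\, f} \E_{f\nu,f\nu}[\phi] + \sup_{\nu,\,f,\,g \,:\, \|f-g\|_\nu \ge \eps} \E_{f\nu,g\nu}[1-\phi],
\]
where $\nu$ ranges over $\cQ_D(L_0)$ and $f,g$ over $\cH(\nu)$. Let $\eps_* = \eps_*(D) = m^{-\alpha}$, where
\begin{equation}\label{alpha}
\alpha = \begin{cases}
\dfrac{2s}{4s+D}, & d \le 4s, \\[3mm]
\dfrac{2s}{4s+\Delta}\Big(1 - \dfrac{D}{8s+4\Delta}\Big) \quad \text{with } \Delta = D\Big(1-\dfrac{2s}{d}\Big), & d > 4s.
\end{cases}
\end{equation}

\begin{thm}\label{thm:lower2}
There is $c>0$, depending only on $(s,d,D,L,L_0)$, such that every test $\phi$ satisfies
\[
R^{(m,m)}_\eps(\phi;D) \ge 1/2, \quad \text{if } \eps \le c\,\eps_*.
\]
\end{thm}

The exponent is easier to interpret through two auxiliary quantities. Put
\[
\bar d = d \vee 4s, \qquad \xi = s/\bar d, \qquad \omega = 2s/D, \qquad q = 1/(1+\omega),
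\]
and define real numbers $M$ and $K$ by
\begin{equation}\label{MK}
M^{1+\omega-2\xi} = m, \qquad K^{1/2+\omega-\xi} M^{1/4} = m .
\end{equation}
Substitution gives $\eps_*^2 = K^{-\omega}$ in both cases of \eqref{alpha}. In the hardest instances for $d>4s$, the difference between $F$ and $G$ is spread over about $K$ light sites. It is masked by about $M$ sites of mass $1/m$, which is as many as the constraint $\nu \in \cQ_D(L_0)$ allows one to scatter over the cube.

We have $K = M^\lambda$ with $\lambda = (3/4+\omega-2\xi)/(1/2+\omega-\xi)$. Since $\xi \le 1/4$, we get $\lambda \ge 1$, with equality when $d \le 4s$. Also $4\xi\lambda \le 1$, because
\[
(1/2+\omega-\xi) - 4\xi(3/4+\omega-2\xi) = \omega(1-4\xi) + (1-4\xi)^2/2 \ge 0 .
\]
Consequently,
\begin{equation}\label{MK2}
1 \le M \le K, \qquad m\eps_*^2 = K^{1/2-\xi}M^{1/4} \ge \sqrt K .
\end{equation}

\subsection{The stratified chi-squared test}\label{sec:test}
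We describe the test for samples of size $3m$, which only affects constants. It sorts the points of the cube by how densely their surroundings are sampled. In each stratum it forms a regularized Hotelling statistic, of the kind used in \cite{HBM,HSL}, on piecewise polynomials at many scales. The sparsest strata get the largest weights.

Keep $X_1,\dots,X_m$ and $Y_1,\dots,Y_m$. From each of the other $2m$ pairs $(X_l,Y_l)$, pick one member by a fair coin. This yields $Z_1,\dots,Z_m$ and $Z_1',\dots,Z_m'$, all IID from $P = (F+G)/2$.

\medskip\noindent{\em Strata.}
Let $\cD_j$ be the dyadic partition of $[0,1]^d$ into cubes of side $2^{-j}$, and put
\[
b = \Big\lceil \frac{\log_2 M}{\bar d} \Big\rceil, \qquad I = \Big\lfloor \frac{\log_2 (K/M)}{2s} \Big\rfloor .
\]
For $1 \le i \le I$, let $U_i$ be the union of the cubes of $\cD_{b+i}$ that contain some $Z'_l$. Let $U_0 = [0,1]^d$ and $U_{I+1} = \emptyset$. The strata are $\Omega_i = U_i \setminus U_{i+1}$ for $0 \le i \le I$.

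\medskip\noindent{\em Features.}
Define real numbers $j_i \ge b+i$ and weights $c_{ij}$ by
\[
j_i = b + i + \frac1{\bar d}\log_2 \frac{K}{2^{2si} M}, \qquad
c_{ij} = \begin{cases} (1+|j-b|)^{-2} + (1+j_i-j)^{-2}, & j \le j_i, \\ 2^{-2s(j-j_i)}, & j > j_i. \end{cases}
\]
Let $x_Q$ denote the center of a cube $Q$. The vector $\Phi_i(x)$ has the coordinates
\[
\sqrt{c_{ij}}\ \big(2^j(x-x_Q)\big)^\beta\ \bbI\{x \in Q \cap \Omega_i\},
\]
indexed by the levels $0 \le j \le 1 + (\log_2 K)/(2sq)$, the cubes $Q \in \cD_j$, and the multi-indices $\beta$ of degree at most $p$.

\medskip\noindent{\em Statistic.}
Put
\[
S_i = \Id + \sum_{l=1}^m \Phi_i(Z_l)\Phi_i(Z_l)^\top, \qquad \Psi(x) = \big( 2^{-si/2} S_i^{-1/2}\Phi_i(x) \big)_{0 \le i \le I},
\]
and let $T$ be given by \eqref{T} with $W_l = \Psi(X_l) - \Psi(Y_l)$. When $d \le 4s$ there is only one stratum.

\begin{thm}\label{thm:upper2}
There are $c_1,c_2$, depending only on $(s,d,D,L,L_0)$, such that for all $m \ge 2$ and $a \ge 1$, the test $\phi = \bbI\{T > a\sqrt M/m^2\}$ satisfies
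\[
R^{(3m,3m)}_\eps(\phi;D) \le c_1/a, \quad \text{if } \eps \ge c_2\, a\, \eps_* .
\]
\end{thm}

\begin{rem}[The ambient dimension]
Theorems~\ref{thm:lower2} and~\ref{thm:upper2} show that $\eps_*$ is the minimax rate. From \eqref{MK}, for $\xi \le 1/4$,
\[
\frac{\partial \log\alpha}{\partial \xi} = \frac1{1/2+\omega-\xi} - \frac1{2(3/4+\omega-2\xi)(1+\omega-2\xi)} > 0 .
\]
So, with $s$ and $D$ fixed, $\alpha$ decreases strictly with $d$ beyond $4s$, whereas a known $\nu$ would give $2s/(4s+D)$ for all $d$. For example, with $s=1$ and $D=2$, the exponent is $1/3$ for $d \le 4$, it is $24/77$ for $d=8$, and it tends to $7/24$ as $d \to \infty$. At the endpoint $D = d > 4s$ it equals $3s/(4s+2d)$, which is what the discrete rate of \cite{CDVV} suggests for $\eps^{-d/s}$ bins.
\end{rem}

\section{The notion of intrinsic dimension}\label{sec:dim}

Suppose that, for each $\kappa$, the support of $\nu$ is covered by $L_0\kappa^{d_0}$ bins of side $1/\kappa$, as in \cite{APS}. Then $V_K(\nu) = O(K^{-2s/d_0})$, so $\rho_m(\nu) = O(m^{-2s/(4s+d_0)})$. This bound can be far from sharp.

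Let $\nu$ be the self-similar measure generated by finitely many, and at least two, similarities that satisfy the open set condition, with ratios $r_i \in (0,1)$ and probabilities $p_i>0$. Graf and Luschgy \cite{GL2} prove that $V_K(\nu) \asymp K^{-2s/D}$, where $D$ is the unique positive solution of
\begin{equation}\label{selfsim}
\sum_i \big(p_i\, r_i^{2s}\big)^{D/(D+2s)} = 1 .
\end{equation}

\begin{cor}\label{cor:selfsim}
For such a measure, the one-sample minimax rate is $m^{-2s/(4s+D)}$ with $D$ given by \eqref{selfsim}.
\end{cor}

Two examples illustrate the scope of \eqref{rho}.
\begin{itemize}
\item {\em Biased digits.} Let all the binary digits of the $d$ coordinates be IID Bernoulli with parameter in $(0,1/2)$. Write $H_q$ for the R\'enyi entropy of order $q$ of one digit, in bits. Then \eqref{selfsim} reads $D = d H_q$ with $q = D/(D+2s)$. As $s$ runs from $0$ to $\infty$, $D$ increases strictly from the Hausdorff dimension $dH_1$ of $\nu$ to the box dimension $d$ of its support. No single dimension of $\nu$ gives the rate for all $s$.
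\item {\em Clutter.} Let $\nu$ put mass $w \le 1/2$ uniformly on the cube and the rest uniformly on a face of dimension $d_0 \ge 1$. Then $V_K(\nu) \asymp K^{-2s/d_0} + wK^{-2s/d}$, so that, uniformly in $w$,
\[
\rho_m(\nu)^2 \asymp m^{-4s/(4s+d_0)} + w^{d/(4s+d)} m^{-4s/(4s+d)} .
\]
\end{itemize}

Even when all the dimensions agree, counts in regular bins may be the wrong summary. Let $\Gamma_\kappa$ be the statistic of \cite{APS}: the sum, over the regular bins of side $1/\kappa$, of the squared differences between the two counts.

\begin{prp}\label{prp:sheets}
Let $s>1$, and let $1 \le d_0 < d$ and $\kappa_0 \ge 1$ be integers. Let $\phi$ be a test that depends on two samples of size $m$ only through $(\Gamma_\kappa : \kappa = \kappa_0 2^j,\ j \ge 0)$. Then there are a measure $\nu$, uniform on two parallel unit cubes of dimension $d_0$, and an affine $f \in \cH(\nu)$, such that
\[
\|f-1\|_\nu \ge c\, m^{-2/(4+d_0)} \qquad\text{and}\qquad \E_{\nu,\nu}[\phi] + \E_{f\nu,\nu}[1-\phi] \ge 1/2,
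\]
where $c>0$ depends only on $(d_0,L)$.
\end{prp}

For these measures $\rho_m(\nu) \asymp m^{-2s/(4s+d_0)}$, so neither the single-scale nor the multiscale chi-squared test benefits from smoothness beyond $s=1$. In particular, the parenthetical remark in \cite[Section 4]{APS}, that for this test a bound on the box dimension suffices at every $s$, needs a further hypothesis on the support.

\section{Adaptation to unknown intrinsic dimension}\label{sec:adapt}

The test of Section~\ref{sec:test} uses $D$. As in \cite{Ing00,APS}, a Bonferroni correction removes this dependence. Let $N = \lceil \log m\rceil$. For each $D' \in \{d/N, 2d/N, \dots, d\}$, compute the statistic $T$ tuned to $D'$, along with
\[
\hat\sigma^2 = \frac{2}{m^2(m-1)^2}\sum_{l \ne l'} (W_l^\top W_{l'})^2 .
\]
Reject if $T > a\sqrt N \hat\sigma$ for some $D'$.

\begin{prp}\label{prp:adapt}
Let $m \ge 2$ and $a \ge 1$. This test rejects with probability at most $1/a^2$ whenever $F=G$. For each $D \in (0,d]$ and $L_0>0$ there are $c_1,c_2$, depending only on $(s,d,D,L,L_0)$, such that its risk satisfies $R^{(3m,3m)}_\eps(\phi;D) \le c_1/a$ if $\eps \ge c_2\, a^{3/2} (\log m)^{1/4} \eps_*(D)$.
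\end{prp}

We do not claim that the logarithmic factor is the best possible.

\section{Proofs}

The letter $C$ denotes constants that may change from line to line. They depend only on the parameters listed in the statement being proved.

\subsection{Standard tools}
The two error probabilities of a test between two laws add up to at least $1 - \frac12\sqrt{\chi^2}$, where $\chi^2$ is their chi-squared divergence. If $1+h_\eta$ is a random density with respect to $\nu$ and $\eta'$ is an independent copy of $\eta$, then the divergence of the resulting mixture from $\nu^{\otimes m}$ satisfies
\begin{equation}\label{ingster}
1+\chi^2 = \E\big(1+\langle h_\eta,h_{\eta'}\rangle_\nu\big)^m \le \E\exp\big(m\langle h_\eta,h_{\eta'}\rangle_\nu\big).
\end{equation}

Fix a smooth $\psi : \bbR^d \to [0,1]$ that equals $1$ on $B(0,1)$ and is supported in $B(0,2)$. If $r_i \le 1$, $|t_i| \le 1$, and the finitely many balls $B(x_i,2r_i)$ are disjoint, then
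\begin{equation}\label{bumps}
\sum_i t_i\, r_i^s\, \psi\big((\cdot-x_i)/r_i\big) \in \cH_s^d(C).
\end{equation}
Indeed, each term lies in such a class by scaling, and at most two terms contribute to the difference between two points.

\begin{lem}\label{lem:U}
Let $W_1,\dots,W_m$ be IID random vectors, with $m \ge 2$, $\theta = \|\E W_1\|^2$ and $\Sigma = \E W_1W_1^\top$. Let $\tau>0$ and $\zeta = \|\Sigma\|/(m\tau)$. The statistic \eqref{T} satisfies $\P(T>\tau) \le 4\zeta^2$ if $\theta = 0$, and $\P(T \le \tau) \le 8\zeta + 4\zeta^2$ if $\theta \ge 2\tau$.
\end{lem}

\begin{proof}
We have $\E T = \theta$. By the variance formula for $U$-statistics,
\[
\Var T = \frac{4(m-2)\Var(W_1^\top \E W_2) + 2\Var(W_1^\top W_2)}{m(m-1)} \le \frac{4\theta\|\Sigma\|}{m} + \frac{4\|\Sigma\|^2}{m^2}.
\]
Both claims follow from Chebyshev's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower1}}
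The main step turns a large quantization error into room for many bumps, none of which dominates. The greedy selection in its proof resembles that of Mettu and Plaxton \cite{MP} for facility location.

\begin{lem}\label{lem:pack}
There is $c_3 \in (0,1]$, depending only on $(s,d)$, with the following property. For all $\nu$, $K \ge 1$ and $t>0$, there are finitely many balls $B(x_i,r_i)$, with $r_i \le 1$ and with disjoint doubles $B(x_i,2r_i)$, such that
\[
\sum_i \min\big\{t,\ r_i^{2s}\nu(B(x_i,r_i))\big\} \ge c_3 \min\{Kt,\ V_K(\nu)\}.
\]
\end{lem}

\begin{proof}
We only consider balls with center in $[0,1]^d$ and radius in $\{2^{-j} : j \ge 0\}$. Call $B(x,r)$ heavy if $r^{2s}\nu(B(x,r)) \ge t$. Heavy balls have $r \ge t^{1/(2s)}$. Go through these radii in increasing order. At each one, add a maximal family of heavy balls of that radius, subject to all selected balls having disjoint doubles. The selection is finite. Let $A$ be its set of centers. By maximality,
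\begin{equation}\label{greedy}
\dist(x,A) \le 4r \quad \text{for every heavy ball } B(x,r).
\end{equation}
If $\# A \ge K$, the selected balls give a sum of at least $Kt$ and we are done.

Otherwise, add a point of the cube to $A$, so that $1 \le \# A \le K$. For $x \in [0,1]^d \setminus A$, let $r(x)$ be the power of $2$ with $8r(x) \le \dist(x,A) < 16 r(x)$. By \eqref{greedy}, $B(x,r(x))$ is not heavy. For each $r$, take a maximal $r$-separated subset of $\{x : r(x) = r\}$, and consider the balls of radius $r$ around its points. These cover $\{x : r(x)=r\}$, so the sum over all the balls so obtained satisfies
\[
\sum r^{2s}\nu(B(x,r)) \ge 16^{-2s}\int \dist(x,A)^{2s}\,\nu(\dd x) \ge 16^{-2s} V_K(\nu).
\]
If the doubles of two of these balls, of radii $r$ and $r'$, share a point $z$, then $6r \le \dist(z,A) < 18r'$, and likewise $r' < 3r$. As centers with the same radius are separated, each double meets at most $C$ others. The family therefore splits into $C+1$ classes with disjoint doubles. One class carries a fraction $1/(C+1)$ of the sum, and a finite part of it carries half as much. Since none of these balls is heavy, truncation at $t$ has no effect.
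\end{proof}

Write $\rho = \rho_m(\nu)$, and let $C_0 \ge 2$ be a constant to be fixed below.

Suppose first that $m\rho^2 \le C_0$. As the alternative is not empty and $\cH(\nu)$ is convex, there is $f \in \cH(\nu)$ with $\|f-1\|_\nu = \eps$. For this $f$, \eqref{ingster} gives $1+\chi^2 \le \exp(c^2C_0)$, which suffices when $c$ is small.

Now suppose that $m\rho^2 > C_0$. Let $K = \lfloor m^2\rho^4/4\rfloor \ge m^2\rho^4/8$ and $t = \rho^2/K$. Then $\sqrt K/m \le \rho^2/2$, so $V_K(\nu) \ge \rho^2/2$ by \eqref{rho}. Take the balls of Lemma~\ref{lem:pack}. We can choose $t_i \in [0,1]$ so that the functions $\psi_i = t_i r_i^s\psi((\cdot-x_i)/r_i)$ satisfy
\[
\|\psi_i\|_\nu^2 \le t, \qquad \sum_i \|\psi_i\|_\nu^2 = c_3\rho^2/2 .
\]
Let $\mu_i = \int\psi_i\,\dd\nu$. By the Cauchy--Schwarz inequality, $\sum_i \mu_i^2 \le \sum_i t\,\nu(B(x_i,2r_i)) \le t$. For IID Rademacher signs $\eta_i$, put
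\[
h_\eta = \delta\sum_i \eta_i(\psi_i - \mu_i).
\]
By \eqref{bumps}, $1+h_\eta \in \cH(\nu)$ for all $\eta$ when $\delta$ is a small enough constant. We have $\langle h_\eta,h_{\eta'}\rangle_\nu = \delta^2\eta^\top H\eta'$, where $H = {\rm diag}(\|\psi_i\|_\nu^2) - \mu\mu^\top$ satisfies $0 \preceq H \preceq t\Id$. In particular,
\[
\|h_\eta\|_\nu^2 = \delta^2\big(c_3\rho^2/2 - (\eta^\top\mu)^2\big).
\]
By Markov's inequality, this is below $\delta^2c_3\rho^2/4$ with probability at most $4/(c_3K)$. We fix $C_0$ so that this probability is at most $1/4$.

Finally, $\|H\eta\|^2 \le t\,\eta^\top H\eta \le \rho^4/K \le 8/m^2$. Integrating over $\eta'$ in \eqref{ingster} gives
\[
1+\chi^2 \le \E\exp\big(m^2\delta^4\|H\eta\|^2/2\big) \le \exp(4\delta^4).
\]
For small $\delta$ we get $\chi^2 \le 1/4$. If $\eps^2 \le \delta^2c_3\rho^2/4$, every test then has risk at least $1 - 1/4 - 1/4$. \qed

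\subsection{Proof of Theorem~\ref{thm:upper1}}
Let $h = f-1$. On each Voronoi cell, replace $h$ by its Taylor polynomial of degree $p$ at the center. This defines $u \in \cP$ with $|h(x)-u(x)| \le C\dist(x,A)^s$. Since $h$ is orthogonal to the constants, $\theta = \|\E W_1\|^2$ is the squared norm of the projection of $h$ on $\cP$. Hence
\[
\theta \ge \|h\|_\nu^2 - \|h-u\|_\nu^2 \ge \|h\|_\nu^2 - CV_K(\nu).
\]
Let $\tau = a\sqrt K/m$. Then $\theta = 0$ under the null, and $\theta \ge 2\tau$ under the alternative when $c_2$ is large. As $f \le L$, we have $\Sigma \preceq L\Id$, so $\|\Sigma\| \le L\sqrt k \le C\sqrt K$. We conclude by Lemma~\ref{lem:U}, with $\zeta \le C/a$. \qed

\subsection{Proof of Theorem~\ref{thm:lower2}}
Suppose that $d \le 4s$. Take the self-similar measure generated, with equal probabilities, by the $2^d$ homotheties of ratio $2^{-d/D}$ that fix the corners of the cube. By \eqref{selfsim} it has $V_k \asymp k^{-2s/D}$, and after being shrunk by a constant factor it belongs to $\cQ_D(L_0)$. The claim follows from Theorem~\ref{thm:lower1} and Remark~\ref{rem:two}.

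From now on $d>4s$. Let $\gamma = \omega - 2\xi = 2s/D - 2s/d \ge 0$, so that $m = M^{1+\gamma}$.

\medskip\noindent{\em The priors.}
Let $n = \lceil K^{1/d}\rceil$ and $N = n^d$, so that $K \le N \le 2^dK$. For a constant $\sigma \in (0,1]$ to be chosen, take $2N+1$ points of $[0,\sigma]^d$ at mutual distances at least $\sigma/(3n)$. One of them receives mass $1$. Group the others into $N$ pairs, called sites. Independently, each site is heavy with probability $\pi = M/(200N)$, and light otherwise. A heavy site has mass $1/m$ and a light site has mass $K^{-1-\gamma}$, shared equally between its two points. Let $\tilde\nu$ be the resulting measure, let $w \ge 1$ be its total mass, and put $\nu = \tilde\nu/w$.

Under the null, $f = g \equiv 1$. Under the alternative, $g \equiv 1$, while $f$ takes the values $1+\delta$ and $1-\delta$ on the two points of each light site, in an independent random order, and the value $1$ on the other points. Here $\delta = c_0K^{-s/d}$. By \eqref{bumps}, $f$ extends to an element of $\cH(\nu)$ if $c_0$ is small enough given $\sigma$.

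By Markov's inequality, with probability at least $0.99$ there are at most $M/2$ heavy sites. On this event $w \le C$ and at least $N/2$ sites are light, so under the alternative
\[
\|f-g\|_\nu^2 \ge \delta^2K^{-\gamma}/C = c_0^2\,\eps_*^2/C .
\]
We check that $\nu \in \cQ_D(L_0)$ on the same event. Consider a measure on $[0,\sigma]^d$ that has mass at most $C\ell^{-\gamma}$ and is carried by at most $C\ell$ points. Its $k$-point quantization error vanishes if $k \ge C\ell$. Otherwise, a regular grid shows that it is at most
\[
C\ell^{-\gamma}\sigma^{2s}k^{-2s/d} \le C\sigma^{2s}k^{-2s/D}.
\]
This applies to the light sites with $\ell = K$, and to the heavy sites with $\ell = M$, since $M/m = M^{-\gamma}$. The remaining point needs one center. Hence $V_{2k+1}(\nu) \le C\sigma^{2s}k^{-2s/D}$ for all $k \ge 1$, with $C$ independent of $\sigma$. Also $V_1(\nu) \le \sigma^{2s}$. We fix $\sigma$ so small that $\nu \in \cQ_D(L_0)$.

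\medskip\noindent{\em Poissonization.}
Consider the experiment in which we observe Poisson processes with intensities $\Lambda m f\tilde\nu$ and $\Lambda m g\tilde\nu$, independent given $(\tilde\nu,f,g)$, where $\Lambda = 400$. By Chebyshev's inequality, each has fewer than $m$ points with probability at most $0.01$. Apply $\phi$ to $m$ points drawn at random from each process, and accept if there are too few. For $\eps \le c\,\eps_*$ with $c$ small, this is a test between the two priors whose errors add up to at most $R^{(m,m)}_\eps(\phi;D) + 0.06$. It therefore suffices to show that $\chi^2 \le 1/4$ in the Poisson experiment.

\medskip\noindent{\em The divergence.}
The observations at different sites are IID under either prior, and the point of mass $1$ carries no information. At one site, let $(i,j)$ be the numbers of $X$'s and $Y$'s. Denote their law by $P_{\rm h}$ if the site is heavy and by $P_{\rm l}$ if it is light. These are products of two Poisson laws, with means $\Lambda$ and $\Lambda\vartheta$ respectively, where
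\[
\vartheta = mK^{-1-\gamma} = (M/K)^{1+\gamma} \le 1 .
\]
Given $(i,j)$, each observation picks one of the two points by a fair coin, except for the $X$'s at a light site under the alternative. If $z_1,\dots,z_i \in \{\pm1\}$ encode their positions, the likelihood ratio in that case is $\mathcal{L} = \frac12\sum_{\eta=\pm1}\prod_{l \le i}(1+\eta\delta z_l)$. Under fair coins,
\[
\E(\mathcal{L}-1)^2 = \sum_{l \ge 2,\ l \text{ even}}\binom il\delta^{2l} \le 2^i\delta^4\,\bbI\{i \ge 2\}.
\]
The null probability of $(i,j)$ is at least $\pi P_{\rm h}(i,j)$. So the divergence at one site is at most
\[
\frac{\delta^4}{\pi}\sum_{i\ge2,\,j\ge0}2^i\,\frac{P_{\rm l}(i,j)^2}{P_{\rm h}(i,j)}
\le \frac{\delta^4}{\pi}\, e^{2\Lambda}\sum_{i\ge2,\,j\ge0}2^i\,\frac{(\Lambda\vartheta^2)^{i+j}}{i!\,j!}
\le e^{5\Lambda}\,\frac{\delta^4\vartheta^4}{\pi}.
\]
Taking the product over the $N$ sites and using \eqref{MK},
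\[
\log(1+\chi^2) \le C\,\frac{K^2\delta^4\vartheta^4}{M} = Cc_0^4\,\frac{m^4}{K^{2+4\omega-4\xi}M} = Cc_0^4 .
\]
It remains to take $c_0$ small. \qed

\subsection{Counting dyadic cubes}
For $Q \in \cD_j$, put $J(Q) = 2^{-2sj}\nu(Q)$. Let $\mathcal{N}(t)$ be the number of dyadic cubes, of all levels, with $J(Q) \ge t$. Counts of this kind are related to quantization in \cite{KNZ} at the level of exponents. We need a bound that loses no logarithm.

\begin{lem}\label{lem:count}
If $\nu \in \cQ_D(L_0)$, then for all $t \in (0,1]$,
\[
\mathcal{N}(t) \le \sum_{j \ge 0}\sum_{Q \in \cD_j}\min\{1, J(Q)/t\} \le Ct^{-q}.
\]
\end{lem}

\begin{proof}
The middle expression equals $t^{-1}\int_0^t\mathcal{N}(t')\,\dd t'$. Since $q<1$, it is enough to prove that $\mathcal{N}(t) \le Ct^{-q}$.

Choose $A$ with $\# A \le \lceil t^{-q}\rceil$ and $\int\dist(x,A)^{2s}\,\nu(\dd x) \le L_0t^{q\omega} = L_0t^{1-q}$. Fix $R>1$ such that $11^dR^{-q} \le 1/2$. For $y \in A$, let $J_j(y) = 2^{-2sj}\nu(B(y,2^{1-j}))$. We sort the cubes $Q \in \cD_j$ with $J(Q) \ge t$ into three classes.

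The first class consists of those with $\dist(Q,A) > 2^{-j}$. The sum of $J(Q)$ over this class is at most
\[
\int\sum_{j \,:\, 2^{-j}<\dist(x,A)}2^{-2sj}\,\nu(\dd x) \le Ct^{1-q},
\]
so it has at most $Ct^{-q}$ members.

Any other cube lies in $B(y,2^{1-j})$ for some $y \in A$, and then $J_j(y) \ge t$. This ball meets at most $6^d$ cubes of $\cD_j$. The second class consists of the cubes for which $J_j(y) \le 6^dRt$. Since $J_{j+1}(y) \le 2^{-2s}J_j(y)$, each $y$ accounts for at most $C$ levels. This class thus has at most $Ct^{-q}$ members as well.

In the third class $J_j(y) > 6^dRt$. Then some $Q' \in \cD_j$ that meets the ball has $J(Q') \ge Rt$. As $\dist(Q,Q') \le 4\cdot2^{-j}$, each $Q'$ arises from at most $11^d$ cubes $Q$.

Altogether $\mathcal{N}(t) \le Ct^{-q} + 11^d\mathcal{N}(Rt)$, which gives
\[
t^q\mathcal{N}(t) \le C + \tfrac12(Rt)^q\mathcal{N}(Rt).
\]
Since $\mathcal{N}$ vanishes on $(1,\infty)$, iterating yields $t^q\mathcal{N}(t) \le 2C$.
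\end{proof}

\subsection{The regularized kernel}
The matrices $S_i$ need not be close to their expectations, since many cubes contain no observation. We use exchangeability in place of concentration, as Mourtada and Rosasco \cite{MR} do for ridge regression.

\begin{lem}\label{lem:kernel}
Let $\Phi = (\Phi^r)_r$ be a finite vector of functions with $\|\Phi(x)\|^2 \le C_1$ for all $x$. Let $Z_1,\dots,Z_m$ be IID from $P$, and let $S = \Id + \sum_l\Phi(Z_l)\Phi(Z_l)^\top$. Then
\[
\E\iint\big(\Phi(x)^\top S^{-1}\Phi(y)\big)^2P(\dd x)P(\dd y) \le \frac{(1+C_1)^4}{m^2}\sum_r\min\Big\{1,\ m\int(\Phi^r)^2\,\dd P\Big\}.
\]
\end{lem}

\begin{proof}
Draw two more points $Z_{m+1},Z_{m+2}$, and let $U$ be the matrix with columns $\Phi(Z_{m+1})$ and $\Phi(Z_{m+2})$. The $2\times2$ matrix $H = U^\top S^{-1}U$ is positive semidefinite with diagonal entries at most $C_1$, and the left-hand side equals $\E H_{12}^2$.

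Let $S_+ = S+UU^\top$ and $\Pi_{ll'} = \Phi(Z_l)^\top S_+^{-1}\Phi(Z_{l'})$ for $l,l' \le m+2$. By the Woodbury identity, $U^\top S_+^{-1}U = \Id - (\Id+H)^{-1}$. Therefore
\[
|H_{12}| = \det(\Id+H)\,|\Pi_{m+1,m+2}| \le (1+C_1)^2\,|\Pi_{m+1,m+2}| .
\]
The $m+2$ points are exchangeable and $0 \preceq \Pi \preceq \Id$, so
\[
(m+1)(m+2)\E\Pi_{m+1,m+2}^2 \le \E\tr(\Pi^2) \le \E\tr\Pi .
\]
Because $(S_+^{-1})_{rr} \ge 1/(S_+)_{rr}$,
\[
\tr\Pi = \tr(\Id - S_+^{-1}) \le \sum_r\min\Big\{1,\ \sum_{l \le m+2}\Phi^r(Z_l)^2\Big\}.
\]
The expectation of the $r$th term is at most $\frac{m+2}{m}\min\{1, m\int(\Phi^r)^2\dd P\}$, and the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper2}}
We apply Lemma~\ref{lem:U} conditionally on the $Z_l$ and $Z_l'$, so $\theta$ and $\Sigma$ are random. We will use that $P \le L\nu$, that $2^{b\bar d} \asymp M$, and that $(m2^{2sb})^q \asymp M$, the last by \eqref{MK}. Lemma~\ref{lem:count} with $t = 1/(m2^{2sj})$, together with $\#\cD_j \le 2^{j\bar d}$, gives
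\begin{equation}\label{hit}
\sum_{Q\in\cD_j}\min\{1,mP(Q)\} \le CM_j, \qquad M_j := M\min\big\{2^{\bar d(j-b)},\ 2^{2sq(j-b)}\big\}.
\end{equation}
The left-hand side bounds the expected number of cubes of $\cD_j$ that contain some $Z_l'$.

\medskip\noindent{\em The variance.}
We have $0 \preceq \Sigma \preceq 4\int\Psi\Psi^\top\dd P$. Since the strata are disjoint,
\[
\|\Sigma\|^2 \le 16\sum_{i=0}^I2^{-2si}\iint\big(\Phi_i(x)^\top S_i^{-1}\Phi_i(y)\big)^2P(\dd x)P(\dd y).
\]
As $\sum_jc_{ij} \le C$, we have $\|\Phi_i(x)\|^2 \le C$. Lemma~\ref{lem:kernel}, applied conditionally on the $Z_l'$, yields
\[
\E\|\Sigma\|^2 \le \frac C{m^2}\sum_{i=0}^I2^{-2si}\,\E\Lambda_i, \qquad \Lambda_i := \sum_j\sum_{Q\in\cD_j}\min\big\{1,\ mc_{ij}P(Q\cap\Omega_i)\big\}.
\]
For $i<I$, we have $\Lambda_i \le CmP(\Omega_i)$, and $\Omega_i$ is made of cubes of $\cD_{b+i+1}$ that contain no $Z_l'$. By \eqref{hit},
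\[
\E\Lambda_i \le C\sum_{Q\in\cD_{b+i+1}}mP(Q)(1-P(Q))^m \le CM2^{2sqi}.
\]
For $i=I$, we have $j_I \le b+I+1/2$, so $c_{Ij} \le C2^{-2s(j-b-I)}$ for all $j$. By Lemma~\ref{lem:count},
\[
\Lambda_I \le C\sum_j\sum_{Q\in\cD_j}\min\big\{1,\ m2^{2s(b+I)}J(Q)\big\} \le CM2^{2sqI}.
\]
Since $q<1$, the sum over $i$ is geometric, and under both hypotheses
\begin{equation}\label{var}
\E\|\Sigma\|^2 \le CM/m^2 .
\end{equation}
With $\tau = a\sqrt M/m^2$, this says that $\E\zeta^2 \le C/a^2$. By Lemma~\ref{lem:U}, the size is at most $C/a^2$.

\medskip\noindent{\em An approximation of $h = f-g$.}
Let $t = K^{-1/q}$. The cubes with $J(Q) \ge t$ form a finite tree that contains $[0,1]^d$, because $J$ increases from a cube to its parent. Let $\cT$ consist of these cubes and their children. By Lemma~\ref{lem:count}, $\#\cT \le CK$. The levels in $\cT$ are at most $1+(\log_2K)/(2sq)$. Its leaves partition $[0,1]^d$ and satisfy $J(Q)<t$.

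Let $u_Q$ be the Taylor polynomial of $h$ of degree $p$ at $x_Q$, and let $u$ equal $u_Q$ on each leaf $Q$. Since $|h-u_Q| \le C2^{-sj}$ on $Q \in \cD_j$,
\[
\|h-u\|_\nu^2 \le CKt = C\eps_*^2 .
\]
So, if $\|h\|_\nu \ge c_2\eps_*$ with $c_2 \ge 1$ large enough, then
\begin{equation}\label{uh}
\langle u,h\rangle_\nu \ge \tfrac12\|h\|_\nu^2, \qquad \|u\|_\nu \le 2\|h\|_\nu .
\end{equation}
By telescoping, $u = \sum_{Q\in\cT}(u_Q-u_{Q^-})\bbI_Q$, where $Q^-$ is the parent of $Q$, and $u_{Q^-} = 0$ for the root. On $Q \in \cD_j$, the polynomial $u_Q-u_{Q^-}$ is bounded by $C2^{-sj}$. By equivalence of norms, so are its coefficients in the basis $(2^j(x-x_Q))^\beta$. Keeping only the cubes that meet $\Omega_i$, we obtain a vector $v_i$ such that
\begin{equation}\label{coef}
v_i^\top\Phi_i = u\,\bbI_{\Omega_i}, \qquad \|v_i\|^2 \le C\sum_jn_{ij}\,2^{-2sj}/c_{ij},
\end{equation}
where $n_{ij}$ is the number of cubes of $\cT\cap\cD_j$ that meet $\Omega_i$.

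\medskip\noindent{\em The size of the coefficients.}
We split the sum in \eqref{coef} into three ranges.

If $j \le b+i$, then $\E n_{ij} \le CM_j$. For $i=0$ this follows from $n_{0j} \le 2^{j\bar d}$. For $i \ge 1$ it follows from \eqref{hit}, since a cube of $\cD_j$ that meets $U_i$ contains some $Z_l'$. As $\bar d > 2s > 2sq$, the expected contribution of this range is at most
\[
C\sum_jM_j2^{-2sj}(1+|j-b|)^2 \le CM2^{-2sb} \le CM^{1-2\xi}.
\]

If $b+i<j\le j_i$, we count all the cubes of $\cD_j$ inside $U_i$ and get
\[
\E n_{ij} \le CM_{b+i}\,2^{\bar d(j-b-i)} \le CM2^{2si}\,2^{\bar d(j-b-i)} = CK2^{\bar d(j-j_i)}.
\]
Using $c_{ij} \ge (1+j_i-j)^{-2}$, the expected contribution of this range is at most $CK2^{-2sj_i}$.

If $j>j_i$, then $2^{-2sj}/c_{ij} = 2^{-2sj_i}$. Since $\sum_jn_{ij} \le CK$, this range also contributes at most $CK2^{-2sj_i}$.

By the definition of $j_i$, we have $2^{si}K2^{-2sj_i} \le K^{1-2\xi}\,2^{-si(1-4\xi)}$. Either $\xi<1/4$ or $I=0$, so these terms add up to at most $CK^{1-2\xi}$. Moreover $2^{sI} \le (K/M)^{1/2} \le (K/M)^{1-2\xi}$. Therefore
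\begin{equation}\label{coef2}
\sum_{i=0}^I2^{si}\,\E\|v_i\|^2 \le C\,2^{sI}M^{1-2\xi} + CK^{1-2\xi} \le CK^{1-2\xi}.
\end{equation}

\medskip\noindent{\em The mean.}
Let $\mu_i = \int\Phi_i\,h\,\dd\nu$, so that $\theta = \sum_i2^{-si}\mu_i^\top S_i^{-1}\mu_i$. By \eqref{coef} and the Cauchy--Schwarz inequality,
\[
\langle u,h\rangle_\nu^2 = \Big(\sum_iv_i^\top\mu_i\Big)^2 \le \theta\sum_i2^{si}v_i^\top S_iv_i
\le \theta\Big(\sum_i2^{si}\|v_i\|^2 + \sqrt{K/M}\,\sum_{l=1}^mu(Z_l)^2\Big).
\]
Combining this with \eqref{uh} and \eqref{coef2}, and then with \eqref{MK2}, we get
\[
\P(\theta<2\tau) \le 2\tau\E[1/\theta]
\le Ca\Big(\frac{K^{1-2\xi}\sqrt M}{m^2\|h\|_\nu^4} + \frac{\sqrt K}{m\|h\|_\nu^2}\Big)
\le Ca\Big(\frac{\eps_*^4}{\|h\|_\nu^4} + \frac{\eps_*^2}{\|h\|_\nu^2}\Big).
\]
On the event $\theta \ge 2\tau$ we use Lemma~\ref{lem:U} and \eqref{var}. Thus, for all $a \ge 1$ and $\|h\|_\nu \ge c_2\eps_*$,
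\begin{equation}\label{power}
\P\big(T \le a\sqrt M/m^2\big) \le C\Big(\frac1a + \frac{a\,\eps_*^2}{\|h\|_\nu^2}\Big).
\end{equation}
The right-hand side is at most $C/a$ when $\|h\|_\nu \ge c_2a\eps_*$. \qed

\subsection{Proof of Proposition~\ref{prp:sheets}}
Let $z = (\lfloor\kappa_0/2\rfloor+1/3)/\kappa_0$, which lies in $[1/3,2/3]$. For every $\kappa = \kappa_02^j$, the distance from $z$ to the multiples of $1/\kappa$ is $1/(3\kappa)$. Let $t = c'm^{-2/(4+d_0)}$ with $c' \le 1/4$, and let $\nu$ be uniform on
\[
[0,1]^{d_0}\times\{z-t,\,z+t\}\times\{1\}^{d-d_0-1}.
\]
Put $f(x) = 1+c_0(x_{d_0+1}-z)$ with $c_0 = 1\wedge(L-1)$. Then $f \in \cH(\nu)$ and $\|f-1\|_\nu = c_0t$.

Let $\kappa_1$ be the first $\kappa$ in the sequence for which the two sheets lie in different bins. Then $1/\kappa_1 \le 3t$. Assign a sign $\eta_k$ to each of the $\kappa_1^{d_0}$ bins of $[0,1]^{d_0}$, and swap the two sheets above the bins with $\eta_k=-1$. This map preserves $\nu$ and sends $f$ to a density $1+h_\eta$. It leaves the counts unchanged for $\kappa<\kappa_1$ and permutes the bins for $\kappa \ge \kappa_1$, so it preserves every $\Gamma_\kappa$. The power of $\phi$ against $f$ therefore equals its power against the uniform mixture over $\eta$.

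We have $\langle h_\eta,h_{\eta'}\rangle_\nu = c_0^2t^2\kappa_1^{-d_0}\sum_k\eta_k\eta_k'$, so \eqref{ingster} gives
\[
1+\chi^2 \le \exp\big(m^2t^4\kappa_1^{-d_0}/2\big) \le \exp\big(3^{d_0}m^2t^{4+d_0}\big).
\]
This is at most $2$ when $c'$ is small. \qed

\subsection{Proof of Proposition~\ref{prp:adapt}}
Suppose that $F=G$ and fix $D'$. Given the $Z_l$ and $Z_l'$, the vectors $W_l$ are independent and symmetric. If we also condition on these vectors up to sign, $T$ has mean $0$ and variance $\hat\sigma^2$. Chebyshev's inequality and a union bound over the $N$ values of $D'$ give the first claim.

For the second, take $D'$ in the grid with $D \le D' \le D+d/N$. Then $\cQ_D(L_0) \subset \cQ_{D'}(L_0)$. The exponent \eqref{alpha} is Lipschitz in $D$ on $(0,d]$, so $\eps_*(D') \le C\eps_*(D)$. The constants in \eqref{var} and \eqref{power} are uniform over $D' \in [D,d]$, since $q$ then stays away from $0$ and $1$.

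Consider the statistic tuned to $D'$. By \eqref{var}, $\E\hat\sigma^2 = 2\E\|\Sigma\|^2/(m(m-1)) \le CM/m^4$. So its critical value $a\sqrt N\hat\sigma$ exceeds $a^2\sqrt{NM}/m^2$ with probability at most $C/a^2$. Applying \eqref{power} with $a^2\sqrt N$ in place of $a$, the probability of accepting is at most
\[
\frac{C}{a^2} + \frac{Ca^2\sqrt N\,\eps_*(D)^2}{\eps^2} \le \frac Ca .
\]
This completes the proof. \qed

\begin{thebibliography}{99}\small

\bibitem{APS} E. Arias-Castro, B. Pelletier and V. Saligrama. Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. {\em J. Nonparametr. Stat.} 30, 2018. arXiv:1607.08156.

\bibitem{BW} S. Balakrishnan and L. Wasserman. Hypothesis testing for densities and high-dimensional multinomials: sharp local minimax rates. {\em Ann. Statist.} 47, 2019.

\bibitem{Batu} T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith and P. White. Testing closeness of discrete distributions. {\em J. ACM} 60, 2013.

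\bibitem{BS} M. Sh. Birman and M. Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. {\em Math. USSR-Sb.} 2, 1967.

\bibitem{CDVV} S.-O. Chan, I. Diakonikolas, G. Valiant and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. In {\em SODA}, 2014.

\bibitem{CX} X. Cheng and Y. Xie. Kernel two-sample tests for manifold data. {\em Bernoulli} 30, 2024.

\bibitem{CC} J. Chhor and A. Carpentier. Goodness-of-fit testing for H\"older-continuous densities: sharp local minimax rates. arXiv:2109.04346.

\bibitem{DK} I. Diakonikolas and D. M. Kane. A new approach for testing properties of discrete distributions. In {\em FOCS}, 2016.

\bibitem{GL} S. Graf and H. Luschgy. {\em Foundations of Quantization for Probability Distributions}. Lecture Notes in Math. 1730, Springer, 2000.

\bibitem{GL2} S. Graf and H. Luschgy. Asymptotics of the quantization errors for self-similar probabilities. {\em Real Anal. Exchange} 26, 2000/01.

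\bibitem{HSL} O. Hagrass, B. K. Sriperumbudur and B. Li. Spectral regularized kernel two-sample tests. {\em Ann. Statist.} 52, 2024.

\bibitem{HBM} Z. Harchaoui, F. Bach and \'E. Moulines. Testing for homogeneity with kernel Fisher discriminant analysis. In {\em NIPS}, 2007.

\bibitem{Ing87} Yu. I. Ingster. Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. {\em Theory Probab. Appl.} 31, 1987.

\bibitem{Ing00} Yu. I. Ingster. Adaptive chi-square tests. {\em J. Math. Sci.} 99, 2000.

\bibitem{KN} M. Kesseb\"ohmer and A. Niemann. Approximation order of Kolmogorov diameters via $L^q$-spectra and applications to polyharmonic operators. {\em J. Funct. Anal.} 283, 2022.

\bibitem{KNZ} M. Kesseb\"ohmer, A. Niemann and S. Zhu. Quantization dimensions of compactly supported probability measures via R\'enyi dimensions. {\em Trans. Amer. Math. Soc.} 376, 2023.

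\bibitem{KBW} I. Kim, S. Balakrishnan and L. Wasserman. Minimax optimality of permutation tests. {\em Ann. Statist.} 50, 2022.

\bibitem{LY} T. Li and M. Yuan. Minimax optimality of the moderated MMD and empirical moderated MMD based two-sample test. arXiv:2612.09468.

\bibitem{MP} R. R. Mettu and C. G. Plaxton. The online median problem. {\em SIAM J. Comput.} 32, 2003.

\bibitem{MR} J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. {\em C. R. Math.} 360, 2022.

\end{thebibliography}

\end{document}
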